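# THE CONSISTENCY OF I.I.D. POSTERIOR DISTRIBUTIONS FOR ERGODIC DATA WITH FINITE INFORMATION RATE

Claude

*Autonomous unpublished manuscript*

We study the posterior distribution of a density when the likelihood treats the observations as independent but they are only stationary and ergodic. If the mutual information between one observation and its past is finite, the usual Kullback–Leibler and sieve conditions on the prior still give almost sure Hellinger consistency at the marginal density. No mixing condition is needed. For Markov chains with a transition density and exponentially decaying maximal correlations, finite mutual information is also necessary for consistency under all priors that meet the Kullback–Leibler and metric entropy conditions. The proof compares the unordered sample with an independent one. Quantitative versions of the comparison give convergence rates for these chains and for Gaussian sequences with spectral density bounded away from zero. If the transition density of a chain, relative to its marginal, is bounded away from zero, then the unordered sample is contiguous to an independent one exactly when that density is square integrable.

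*Key words and phrases.* Contiguity, ergodic sequences, Hellinger distance, mutual information, nonparametric Bayesian inference.

## 1. Introduction

Barron, Schervish and Wasserman (1999) proved that the posterior concentrates on Hellinger neighborhoods of the true density under two conditions. The prior must charge Kullback–Leibler neighborhoods of that density, as in Schwartz (1965), and it must put exponentially small mass outside a sieve with small upper bracketing entropy. Ghosal, Ghosh and Ramamoorthi (1999) and Walker (2004) gave other forms of the second condition, and Ghosal, Ghosh and van der Vaart (2000) obtained rates. These theorems ask very little of the density, but they require exact independence, which data collected over time seldom have. We ask how much of the theory survives when the same posterior is computed from dependent data.

Ergodicity cannot be enough, since no procedure estimates the marginal density of every ergodic sequence [Adams and Nobel (1998)]. Positive results without mixing exist for particular recursive estimators [Györfi (1981)]. On the Bayesian side, Ghosal and van der Vaart (2007), Antoniano-Villalobos and Walker (2015) and Chae and Walker (2019) treat likelihoods that model the dependence. Shalizi (2009) allows a wrong model, but assumes that log likelihoods converge uniformly over a sieve under the actual law of the data. Such control is the main difficulty here. The independent theory takes a union bound over exponentially many brackets, while the ergodic theorem supplies no rate. It also discards the complement of the sieve by using the fact that likelihood ratios have mean at most one, which fails under dependence.

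We show that one condition on a stationary ergodic sequence is enough: *the mutual information between an observation and its past is finite*. The consistency theorems of Schwartz, of Barron, Schervish and Wasserman, of Ghosal, Ghosh and Ramamoorthi, and of Walker then hold with their conditions on the prior unchanged (Theorem 1). The condition allows periodicity, long memory and arbitrarily slow convergence of averages. For Markov chains with a transition density and exponentially decaying maximal correlations it is sharp. When it fails, the posterior can be inconsistent even though the prior has totally bounded support and an atom at the truth (Theorem 7).

The idea is that the posterior does not see the order of the observations. Although the ordered sample may be exponentially easy to distinguish from an independent one, almost all of the evidence lies in the order. Under our condition, permutation invariant events that are exponentially unlikely for independent data occur only finitely often (Theorem 2). More generally, dependence adds at most $(S_n/n)^{1/2}$ to the rate given by the standard prior mass and testing conditions, where $S_n$ is the relative entropy left after shuffling (Theorem 3).

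Comparisons of unordered samples have precedents. Neumann (1998) coupled a mixing sample to an independent one in order to study kernel estimates, and Ryabko (2006) transferred classification results to data that are independent given their labels. Bai and Hsing (2005) studied independent pairs whose pairing is lost, and Han and Niles-Weed (2024) studied shuffled independent variables with different laws. Theorem 2 is an almost sure form of what Kleijn (2021) calls remote contiguity. We know of no earlier version for general ergodic sequences.

Section 2 proves the general theorems. Section 3 bounds $S_n$ for Gaussian sequences and Markov chains and ends with the counterexamples.

## 2. General results

Let $(\mathcal X,\mathcal B)$ be a standard Borel space with a σ-finite measure $\lambda$. Let $\mathcal P$ be the set of probabilities $P\ll\lambda$, with jointly measurable densities $f_P$, and let $\pi$ be a prior on $\mathcal P$. Write $d(P,Q)^2=\int(\sqrt{f_P}-\sqrt{f_Q})^2d\lambda$, and let $D(\cdot\,;\cdot)$ and $\mathrm{MI}(\cdot\,;\cdot)$ denote Kullback–Leibler divergence and mutual information. Fix $P_0\in\mathcal P$ with density $f_0$, and put

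$$N_\varepsilon=\{P:D(P_0;P)\le\varepsilon\},\qquad A_\varepsilon=\{P:d(P_0,P)\le\varepsilon\}.$$

The observations come from a stationary sequence $\{X_t\}_{t\in\mathbb Z}$ with marginal $P_0$. The law of $X^n=(X_1,\dots,X_n)$ is $Q_n$. The symbols $\Pr$, $E$ and "a.s." refer to this sequence, while $E_0$ is expectation under $P_0^n$. Constants $C$ do not depend on $n$ and may change from line to line. Throughout, the posterior is

$$\pi(B\mid X^n)=\frac{L_n(B)}{L_n(\mathcal P)},\qquad L_n(B)=\int_B\prod_{i=1}^n\frac{f_P(X_i)}{f_0(X_i)}\,d\pi(P).$$

A set or function on $\mathcal X^n$ is *symmetric* if it is invariant under permutations of the coordinates. Each $L_n(B)$ is symmetric.

**Definition 1.** The *information rate* of the sequence is $I=\sup_n n^{-1}D(Q_n;P_0^n)$. Let $Y^n$ be $X^n$ rearranged by an independent uniform permutation, and let $\tilde Q_n$ be its law. The *shuffled information* is $S_n=D(\tilde Q_n;P_0^n)$.

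By superadditivity the supremum defining $I$ is a limit, and by the chain rule $I=\mathrm{MI}(X_0;X_{-1},X_{-2},\dots)$. Data processing gives $S_n\le nI$. Since $E_0L_n(\mathcal P)\le1$, the denominator of the posterior is a.s. finite whenever $S_n<\infty$.

Our conditions on the prior refer only to independent sampling. Define

$$T_n(B)=E_0\min\{1,L_n(B)\}=\inf_\phi\Big\{P_0^n\phi+\int_BP^n(1-\phi)\,d\pi(P)\Big\},$$

where $\phi$ ranges over tests. Markov's inequality gives

$$P_0^n\{L_n(B)>s\}\le T_n(B)/s,\qquad 0<s\le1.\tag{1}$$

**Assumption 1.** $\pi(N_\varepsilon)>0$ for all $\varepsilon>0$.

**Assumption 2.** For each $\varepsilon>0$ there is $c>0$ such that $T_n(A_\varepsilon^c)\le e^{-cn}$ for all large $n$.

Assumption 2 follows from the upper bracketing condition of Barron, Schervish and Wasserman (1999). Indeed, for their sieve $\mathcal F_n$ they show that $L_n(A_\varepsilon^c\cap\mathcal F_n)$ is exponentially small outside an event of exponentially small $P_0^n$-probability, and $E_0L_n(\mathcal F_n^c)\le\pi(\mathcal F_n^c)$. It also follows from the metric entropy condition of Ghosal, Ghosh and Ramamoorthi (1999), which yields tests, and from the condition of Walker (2004), which makes $E_0L_n(A_\varepsilon^c)^{1/2}$ exponentially small.

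**Theorem 1.** *Suppose that the sequence is ergodic, that $I<\infty$ and that Assumption 1 holds. For every measurable $B\subseteq\mathcal P$,*

$$\limsup_n\frac1n\log\pi(B\mid X^n)\le\limsup_n\frac1n\log T_n(B)\quad a.s.$$

*In particular, if Assumption 2 also holds, then $\pi(A_\varepsilon\mid X^n)\to1$ a.s. for every $\varepsilon>0$.*

**Corollary 1.** *Suppose that the sequence is ergodic, that $I<\infty$ and that Assumption 1 holds. For each bounded measurable $g$, the posterior distribution of $\int g\,dP$ converges a.s. to the point mass at $\int g\,dP_0$. If Assumption 2 also holds, then $\hat P_n=\int P\,d\pi(P\mid X^n)$ satisfies $d(P_0,\hat P_n)\to0$ a.s.*

*Proof.* For $B=\{P:|\int g\,dP-\int g\,dP_0|>\varepsilon\}$, Hoeffding's inequality shows that $T_n(B)$ is exponentially small. The second claim holds because $d(P_0,\cdot)^2$ is convex and bounded. □

Theorem 1 rests on the following statement, in which no prior appears.

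**Theorem 2.** *Suppose that the sequence is ergodic and that $I<\infty$. If $B_n\subseteq\mathcal X^n$ are symmetric measurable sets and $P_0^n(B_n)\le e^{-cn}$ for some $c>0$ and all large $n$, then*

$$\Pr(X^n\in B_n\text{ infinitely often})=0.$$

*Moreover, $S_n=o(n)$.*

For rates we need a quantitative form of the two assumptions. Here the prior may depend on $n$.

**Assumption 3.** There are constants $c_1,c_2>0$ and numbers $\varepsilon_n\ge n^{-1/2}$ such that

$$\pi(N_{\varepsilon_n^2})\ge e^{-c_1n\varepsilon_n^2},\qquad T_n(A_\varepsilon^c)\le c_1e^{-c_2n\varepsilon^2}\quad\text{for all }\varepsilon\ge\varepsilon_n.$$

Lemma 7 in the Appendix derives the second inequality from the usual entropy and remaining mass conditions.

**Theorem 3.** *Under Assumption 3 there is $C$, depending only on $c_1$ and $c_2$, such that whenever $S_n<\infty$ and $\varepsilon\ge\varepsilon_n$,*

$$E\,\pi(A_\varepsilon^c\mid X^n)\le C\,\frac{\varepsilon_n^2+S_n/n}{\varepsilon^2}.$$

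The proofs use three lemmas. The first bounds the denominator. The second shows that dependence which is visible on a finite partition almost disappears after shuffling. The third converts bounds on $S_n$ into bounds on expectations.

**Lemma 1.** *If $\pi(N_\delta)>0$, there is a $P_0$-integrable $g$ with $\int g\,dP_0\le\delta$ such that*

$$\log L_n(\mathcal P)\ge\log\pi(N_\delta)-\sum_{i=1}^ng(X_i)\quad a.s.$$

*Proof.* Let $g$ be the average of $\log(f_0/f_P)$ under $\pi(\cdot\mid N_\delta)$. The negative part of $\log(f_0/f_P)$ has $P_0$-integral at most 1, so Fubini's theorem applies and gives $\int g\,dP_0\le\delta$. Restrict the integral defining $L_n(\mathcal P)$ to $N_\delta$ and use Jensen's inequality. □

Let $\mathcal T$ be a partition of $\mathcal X$ into $m$ cells of positive $P_0$-probability. Let $q_n^{\mathcal T}(x^n)$ be the ratio of the $Q_n$-probability to the $P_0^n$-probability of the product cell containing $x^n$. Let $\Delta_n(x^n)$ be the Kullback–Leibler divergence of the empirical cell frequencies from the cell probabilities under $P_0$. A tilde over a function denotes its average over all permutations of the coordinates.

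**Lemma 2.** $\tilde q_n^{\mathcal T}\le(n+1)^me^{n\Delta_n}$.

*Proof.* Let $F$ be the set of sequences with the same cell counts as $x^n$. The product cells that make up $F$ have equal $P_0^n$-probability, and a random permutation of $x^n$ is equally likely to fall in each. Hence $\tilde q_n^{\mathcal T}(x^n)=Q_n(F)/P_0^n(F)$. Now use $Q_n(F)\le1$ and the standard bound $P_0^n(F)\ge(n+1)^{-m}e^{-n\Delta_n}$ for a type class [Cover and Thomas (2006), Theorem 11.1.4]. □

**Lemma 3.** *For symmetric $G\ge0$, $EG(X^n)\le S_n+\log E_0e^G$. In particular, for symmetric $F$ and $t>0$,*

$$t\,Q_n(F)\le S_n+\log\{1+e^tP_0^n(F)\}.\tag{2}$$

*Proof.* Since $G(X^n)=G(Y^n)$, this is the Donsker–Varadhan inequality for $\tilde Q_n$ and $P_0^n$. For (2), take $G=t1_F$. □

*Proof of Theorem 2.* Since $I<\infty$, the densities $q_n=dQ_n/dP_0^n$ exist. We use the generalized Shannon–McMillan–Breiman theorem of Barron (1985): for a stationary ergodic sequence in a standard Borel space with such densities, $n^{-1}\log q_n(X^n)\to I$ a.s. Applied to the sequence of cells, it also gives

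$$n^{-1}\log q_n^{\mathcal T}(X^n)\to I_{\mathcal T}:=\sup_n n^{-1}E\log q_n^{\mathcal T}(X^n)\quad a.s.$$

For fixed $n$, $E\log q_n^{\mathcal T}(X^n)$ increases to $D(Q_n;P_0^n)$ along a refining sequence of partitions that generates $\mathcal B$ up to null sets. Interchanging two suprema gives $\sup_{\mathcal T}I_{\mathcal T}=I$.

Fix $0<\delta<c/2$ and choose $\mathcal T$ with $I-I_{\mathcal T}<\delta$. Put

$$G_n=\{q_n\le e^{n\delta}q_n^{\mathcal T}\},\qquad H_n=\{\Delta_n\le\delta\}.$$

By the two limits above and the ergodic theorem, a.s. $X^n\in G_n\cap H_n$ for all large $n$. The set $B_n\cap H_n$ is symmetric, so Lemma 2 gives

$$
\begin{aligned}
Q_n(B_n\cap G_n\cap H_n)&\le e^{n\delta}\int_{B_n\cap H_n}q_n^{\mathcal T}\,dP_0^n
=e^{n\delta}\int_{B_n\cap H_n}\tilde q_n^{\mathcal T}\,dP_0^n\\
&\le(n+1)^me^{2n\delta}P_0^n(B_n).
\end{aligned}
$$

This is summable, and the Borel–Cantelli lemma proves the first claim.

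For the second claim, data processing and Lemma 2 give

$$S_n=E\log\frac{\tilde q_n}{\tilde q_n^{\mathcal T}}+E\log\tilde q_n^{\mathcal T}\le E\log\frac{q_n}{q_n^{\mathcal T}}+m\log(n+1)+nE\Delta_n.$$

The variables $\Delta_n$ are uniformly bounded and tend to zero a.s. Hence $\limsup S_n/n\le I-I_{\mathcal T}$, which can be made arbitrarily small. □

*Proof of Theorem 1.* There is nothing to prove if the right side is zero. Otherwise take any $c>0$ with $T_n(B)\le e^{-cn}$ for large $n$, and let $0<c'<c$. By (1), the symmetric event $\{L_n(B)>e^{-c'n}\}$ has $P_0^n$-probability at most $e^{-(c-c')n}$. By Theorem 2 it occurs only finitely often. Lemma 1, Assumption 1 and the ergodic theorem give $\liminf n^{-1}\log L_n(\mathcal P)\ge0$ a.s. Thus $\limsup n^{-1}\log\pi(B\mid X^n)\le-c'$ a.s., which suffices. □

*Proof of Theorem 3.* Put $t=c_2n\varepsilon^2/2$ and $L=L_n(\mathcal P)$. By (1) and (2),

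$$\Pr\{L_n(A_\varepsilon^c)>e^{-t}\}\le\{S_n+\log(1+c_1)\}/t.$$

Lemma 3 gives $E(\log L)_+\le S_n+\log2$, and Lemma 1 gives $E\log L\ge-(c_1+1)n\varepsilon_n^2$. Therefore

$$\Pr\{L<e^{-t/2}\}\le\frac2tE(\log L)_-\le\frac2t\{S_n+\log2+(c_1+1)n\varepsilon_n^2\}.$$

Outside these two events the posterior probability of $A_\varepsilon^c$ is at most $e^{-t/2}\le2/t$. Add the three bounds and use $n\varepsilon_n^2\ge1$. □

## 3. Some dependent sequences

Finiteness of $I$ is often immediate. Suppose that $X_t=M_t+\xi_t$ is real with finite variance, where $\xi_t$ is independent of $(M_t,X_{t-1},X_{t-2},\dots)$ and has finite differential entropy $h(\xi_t)$. Then $I\le h(X_0)-h(\xi_0)<\infty$. This covers ergodic linear processes and nonlinear autoregressions with finite variance and such innovations. It also covers every square integrable ergodic signal observed in independent Gaussian white noise.

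Neither $I$ nor $S_n$ increases when the observations are passed independently through a common Markov kernel. The upper bounds below therefore extend to hidden versions of the same sequences.

### 3.1. Gaussian sequences

We begin with a bound that is not restricted to the Gaussian case. Here $\|\cdot\|$ is the norm of $L^2(P_0)$.

**Lemma 4.** *Suppose that the conditional law of $X_t$ given $\{X_s:s\ne t\}$ has a density $h_t$ with respect to $P_0$. Then*

$$S_n\le(1+\log n)\,E\|h_1-1\|^2+nE\Big\|\frac1n\sum_{t=1}^nh_t-1\Big\|^2.$$

*Proof.* Each $Y_j$ has law $P_0$, so the chain rule gives

$$S_n=\sum_{j=1}^n\mathrm{MI}(Y_j;Y^{j-1}).\tag{3}$$

Reveal also the times at which $Y_1,\dots,Y_{j-1}$ were observed. This can only increase the $j$th term. The remaining times form a uniform random subset $U$ of $\{1,\dots,n\}$ of size $u=n-j+1$, independent of the sequence. The conditional density of $Y_j$ is then the conditional expectation of $h_U=u^{-1}\sum_{t\in U}h_t$.

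Kullback–Leibler divergence is at most $\chi^2$ divergence, so by Jensen's inequality the $j$th term is at most $E\|h_U-1\|^2$. The variance bound for sampling without replacement gives

$$E\|h_U-1\|^2\le\frac1uE\|h_1-1\|^2+E\Big\|\frac1n\sum_{t=1}^nh_t-1\Big\|^2.$$

Sum over $u$. □

**Theorem 4.** *Let $X_t=G(\xi_t)$, where $G$ is measurable and $\{\xi_t\}$ is a stationary Gaussian sequence with mean zero, variance one, correlations $r_j$ and a spectral density bounded away from zero. Then*

$$S_n\le C\Big(\log n+\sum_{j=0}^{n-1}|r_j|\Big).$$

*Proof.* It suffices to take $X_t=\xi_t$. Normalize the spectral density $s$ to have average one, and let $s\ge s_0>0$. Put $Z_t=E(\xi_t\mid\xi_j,\ j\ne t)$. By Kolmogorov's interpolation formula, the variance $\sigma^2$ of $\xi_t-Z_t$ is the harmonic mean of $s$, and $\{Z_t\}$ has spectral density $(1-\sigma^2/s)^2s\le s_0^{-2}s$. Let $b_j=\operatorname{Cov}(Z_0,Z_j)$, so that $|b_j|\le b_0=1-\sigma^2<1$. We may assume $b_0>0$, since otherwise the sequence is independent.

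If $H_l$ are the orthonormal Hermite polynomials, then $\int H_lh_t\,dP_0=b_0^{l/2}H_l(Z_t/\sqrt{b_0})$. Hence

$$E\langle h_0-1,h_j-1\rangle=\sum_{l\ge1}b_j^l\le b_j+b_j^2/\sigma^2.$$

The $n\times n$ matrices $B=(b_{i-j})$ and $R=(r_{i-j})$ satisfy $0\le B\le s_0^{-2}R$ in the positive semidefinite order. Thus the last term in Lemma 4 is at most

$$\frac1n\big(\mathbf 1'B\mathbf 1+\sigma^{-2}\operatorname{tr}B^2\big)\le\frac Cn\big(\mathbf 1'R\mathbf 1+\operatorname{tr}R^2\big)\le C\sum_{j=0}^{n-1}|r_j|.$$

Finally, $E\|h_1-1\|^2=b_0/\sigma^2<\infty$. □

Under Assumption 3, these sequences therefore have posterior rate $\varepsilon_n+(\log n/n)^{1/2}$ if the correlations are summable. If $|r_j|=O(j^{-\alpha})$ with $0<\alpha<1$, the rate is $\varepsilon_n+n^{-\alpha/2}$. The extra term cannot be improved when $r_j\asymp j^{-\alpha}$: with a normal prior on a normal mean, the posterior follows the sample mean, whose error has this order. Hall and Hart (1990) found the same term for kernel estimates.

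### 3.2. Markov chains

For the rest of Section 3, $\{X_t\}$ is a stationary Markov chain with transition law $k(x,y)P_0(dy)$. Thus $k$ is the density of $Q_2$ with respect to $P_0^2$, and $I=E\log k(X_1,X_2)$. We say that the maximal correlations decay exponentially if, for some $C_0$ and $0<\rho<1$,

$$|\operatorname{Cov}(a(X_0),b(X_j))|\le C_0\rho^{|j|}\|a\|\,\|b\|\quad\text{for all }a,b\in L^2(P_0),\ j\in\mathbb Z.\tag{4}$$

This condition implies ergodicity. It holds for uniformly ergodic chains and for reversible geometrically ergodic chains. Put

$$\theta_u=E\log\{1+k(X_1,X_2)/u\}.$$

**Theorem 5.** *Under (4), $S_n\le C\sum_{u=1}^n\theta_u$, where $C$ depends only on $C_0$ and $\rho$.*

In particular, $S_n=O(\log n)$ if $k\in L^2(P_0^2)$. If $\Pr\{k(X_1,X_2)>t\}=O(t^{-\alpha})$ with $0<\alpha<1$, then $S_n=O(n^{1-\alpha})$. No smoothness of $k$ is involved.

The proof describes the lost order by revealing successors in random order. This device comes from Radhakrishnan's (1997) proof of Brégman's inequality; see also Cuckler and Kahn (2009).

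*Proof.* We may assume that $\theta_1<\infty$. Since $S_1=0$ and $S_2\le I\le\theta_1$, we may also assume that $n\ge3$. Write $Y_{\tau(t)}=X_t$, where $\tau$ is a uniform permutation independent of $X^n$. Given $Y^n$, the conditional probability of the true $\tau$ is $q_n(X^n)/\{n!\,\tilde q_n(X^n)\}$, where $q_n(X^n)=\prod_{t<n}k(X_t,X_{t+1})$.

Consider the following randomized guess at $\tau$, based on $Y^n$. Choose a first and a last label independently and uniformly. Go through the labels $i$ other than the last, in increasing order. Give $i$ a successor $j$, with probability proportional to $k(Y_i,Y_j)$, among the labels that differ from $i$ and from the first label and are not yet successors. The guess fails if no choice is possible. The probability of recovering the true $\tau$ is

$$w=\frac1{n^2}\prod_{t<n}\frac{k(X_t,X_{t+1})}{V_t},\qquad V_t=\sum_{s\in U_t,\ s+1\ne t}k(X_t,X_{s+1}),$$

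where $U_t=\{s<n:\tau(s)\ge\tau(t)\}$. The guessing probabilities of the different permutations sum to at most one. So Gibbs' inequality gives $E\log w\le E\log\{q_n/(n!\,\tilde q_n)\}$. Since $\prod_{t<n}|U_t|=(n-1)!$, this says that

$$S_n\le\log n+\sum_{t<n}E\log(V_t/|U_t|).\tag{5}$$

Fix $t$. The size $u$ of $U_t$ is uniform on $\{1,\dots,n-1\}$. Given $u$, each $s\ne t$ belongs to $U_t$ with probability $(u-1)/(n-2)\le u/(n-1)$. By Jensen's inequality, the conditional expectation of $\log(V_t/u)$ given $u$ and $X^n$ is at most

$$\log\Big\{\frac{k(X_t,X_{t+1})}u+\frac1{n-1}\sum_{j\ne t}k(X_t,X_j)\Big\}.\tag{6}$$

Write the average over $j$ as $W+W_++W_-$. Here $W$ is the average of $k\wedge n$, and $W_+$ and $W_-$ are the contributions of $(k-n)_+$ from $j>t$ and $j<t$. For $v,z\ge0$ we have $\log(v+z)\le v-1+2\log(1+z)$, as one checks separately for $z\le1$ and $z>1$. So (6) is at most

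$$W-1+2\log\{1+k(X_t,X_{t+1})/u\}+2\log(1+W_+)+2\log(1+W_-).\tag{7}$$

Condition on $X_t=x$, and put $b=k(x,\cdot)$. The future is distributed as the stationary chain reweighted by $a(X_{t+1})$, with $a=k(x,\cdot)$. The past is distributed as the stationary chain reweighted by $a(X_{t-1})$, with $a=k(\cdot,x)$. For a nonnegative function $a$, write $\theta(a)=\int a\log(1+a/n)\,dP_0$. Lemma 6 in the Appendix states that, for nonnegative integrable $a$ and $b$,

$$\sum_{j\in\mathbb Z}\big[\operatorname{Cov}\{(a\wedge n)(X_0),b(X_j)\}\big]_+\le Cn\{\theta(a)+\theta(b)\}.\tag{8}$$

We have $\int a\,dP_0=1$ and $\int(b\wedge n)\,dP_0\le1$. So (8), with $a$ and $b$ interchanged, shows that the past and the future each contribute at most $C\{\theta(a)+\theta(b)\}$ to the conditional mean of $W-1$.

For the last two terms of (7), use

$$a\log(1+z)\le a\log(1+a/n)+(a\wedge n)z,\qquad a,z\ge0.$$

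Together with (8) for the pair $a$, $(b-n)_+$, this gives

$$E\{\log(1+W_\pm)\mid X_t=x\}\le\theta(a)+\int(b-n)_+\,dP_0+C\{\theta(a)+\theta(b)\}.$$

The integral is at most $2\theta(b)$. Both $\theta(a)$ and $\theta(b)$ have $P_0$-average $\theta_n$ as functions of $x$. Substitution in (5) yields

$$S_n\le\log n+2\sum_{u<n}\theta_u+Cn\theta_n.$$

The sequence $\theta_u$ is decreasing, and $\theta_u\ge\log(1+1/u)$ by convexity of $z\mapsto z\log(1+z/u)$. So $\log n$ and $n\theta_n$ are both at most $\sum_{u\le n}\theta_u$. □

The logarithm cannot be removed in general. Consider a chain on $\{0,1,2\}$ whose possible moves are $0\to0$, $0\to1$, $1\to2$ and $2\to0$. The numbers of 1's and 2's differ by at most one. For independent data this event has probability $O(n^{-1/2})$, so $S_n\ge\frac12\log n-C$.

### 3.3. Contiguity

A lower bound on $k$ excludes such constraints and leads to a dichotomy.

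**Theorem 6.** *Suppose that $k\ge\eta$ for some $0<\eta<1$.*

*(i) If $k\in L^2(P_0^2)$, then $\sup_nS_n<\infty$. Consequently $Q_n(B_n)\to0$ for all symmetric sets $B_n$ with $P_0^n(B_n)\to0$.*

*(ii) If $k\notin L^2(P_0^2)$, then the total variation distance between $\tilde Q_n$ and $P_0^n$ tends to one.*

In case (i) no assumption on the prior is needed. Any posterior that is consistent in probability for independent data, or that contracts at some rate, does the same for the chain.

*Proof.* (i) Write $k=\eta+(1-\eta)\kappa$. The sample can be generated by cutting each of its $n-1$ links independently with probability $\eta$ and filling the resulting pieces with independent stationary $\kappa$-chains.

Let $n\ge2$, and remove the observation at a uniform time $T$, splitting its piece if necessary. Let $Z$ be the list of the remaining pieces in uniformly random order. Let $J$ be their number, and let $s_j$ and $e_j$ be the first and last values in piece $j$. By exchangeability the terms in (3) increase with $j$. Hence

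$$S_n\le n\,\mathrm{MI}(Y_n;Y^{n-1})\le n\,\mathrm{MI}(X_T;Z).$$

We compare the law of $(Z,X_T)$ with the product of $P_0$ and the law of the list of pieces of a chain of length $n-1$. Under the latter law, a list of $J$ pieces has density $\eta^{J-1}(1-\eta)^{n-1-J}$ times the product of $\kappa$ over its internal links.

The removed value $y$ formed a piece by itself, or was attached to one end of a piece, or joined two pieces. In these three cases the original pieces can be ordered in $(J+1)!$, $J!$ and $(J-1)!$ ways. The choice of $T$ contributes a factor $1/n$, and the order of $Z$ contributes $1/J!$. The density of $(Z,X_T)$ with respect to the product law is therefore

$$\Lambda=\frac1n\Big[(J+1)\eta+(1-\eta)\sum_j\{\kappa(e_j,y)+\kappa(y,s_j)\}+\frac{(1-\eta)^2}{\eta J}\sum_{i\ne j}\kappa(e_i,y)\kappa(y,s_j)\Big].$$

Put $A=J^{-1}\sum_jk(e_j,y)$ and $B=J^{-1}\sum_jk(y,s_j)$. Adding the terms with $i=j$ and using $AB\ge\eta^2$ gives

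$$\Lambda\le\frac\eta n+\frac J{\eta n}AB\le\frac{J+1}{\eta n}AB.$$

Mutual information is at most the divergence from any product law. So, with $y=X_T$,

$$\mathrm{MI}(X_T;Z)\le E\log\Lambda\le E\Big(\frac{J+1}{\eta n}-1\Big)+E(A-1)+E(B-1).$$

The original number of pieces is $J_0=1+\mathrm{Bin}(n-1,\eta)$, and $J_0/2\le J\le J_0+1$. Hence the first term is at most $3/(\eta n)$, and $E(1/J)\le2/(\eta n)$.

Given the cuts and $T$, all but at most two pieces of $Z$ are independent of $X_T$. For those pieces, $k(e_j,X_T)$ has mean one. For an exceptional piece, the density of $(e_j,X_T)$ is an iterate of $\kappa$ or its transpose, whose $L^2$ norm is at most $\|\kappa\|_2$. By the Cauchy–Schwarz inequality,

$$E(A-1)\le2\|k\|_2\|\kappa\|_2E(1/J)\le C/n.$$

The same holds for $B$. This proves that $S_n$ is bounded, and the consequence follows from (2).

(ii) The $j$-step densities satisfy $k_j-1=(1-\eta)^j(\kappa_j-1)$. So

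$$v(x,y)=\sum_{j\ge1}\{k_j(x,y)+k_j(y,x)-2\}$$

converges in $L^1(P_0^2)$, has zero marginals and is at least $k(x,y)-2/\eta$. Thus $v\notin L^2(P_0^2)$.

Take a finite partition, and let $\phi$ be a vector whose entries form an orthonormal basis of the mean zero functions that are constant on its cells. The symmetric statistic $n^{-1/2}\sum_i\phi(X_i)$ converges in law to $N(0,\mathrm{Id})$ for independent data. By the central limit theorem for uniformly ergodic chains, it converges to $N(0,\Sigma)$ for the chain, where

$$\Sigma-\mathrm{Id}=\iint\phi(x)\phi(y)'v(x,y)\,dP_0^2.$$

The eigenvalues $\sigma_i$ of $\Sigma$ lie in $[0,2/\eta]$. The sum $\sum_i(\sigma_i-1)^2$ is the squared $L^2$ norm of the average of $v$ over product cells. By martingale convergence and Fatou's lemma, refining the partition makes it arbitrarily large. The Hellinger affinity of the two normal laws is

$$\prod_i\Big(\frac{2\sqrt{\sigma_i}}{1+\sigma_i}\Big)^{1/2}\le\exp\Big\{-c\sum_i(\sigma_i-1)^2\Big\},$$

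with $c>0$ depending only on $\eta$. Their total variation distance is therefore arbitrarily close to one. Lower semicontinuity of total variation under weak convergence completes the proof. □

### 3.4. Counterexamples

We now show that Theorems 1 and 5 are sharp in the following sense. Put $\gamma(t)=\Pr\{k(X_1,X_2)>t\}$.

**Theorem 7.** *Let the chain have a transition density $k$ and satisfy (4).*

*(i) The posterior is a.s. Hellinger consistent for every prior satisfying Assumptions 1 and 2 if and only if $I<\infty$. If $I=\infty$, there is such a prior, with totally bounded support and $\pi(\{P_0\})=1/2$, and there are a set $F$ and $\delta>0$, for which*

$$\limsup_n\pi\{P:P(F)>P_0(F)+\delta\mid X^n\}=1\quad a.s.$$

*(ii) Suppose that $P_0$ is nonatomic and $\gamma(t)\asymp t^{-\alpha}$ as $t\to\infty$, where $0<\alpha<1$. There are priors $\pi_n$ satisfying Assumption 3 with $\varepsilon_n=n^{-1/2}$ such that, for some $c>0$,*

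$$\pi_n\{P:d(P_0,P)>cn^{-\alpha/2}\mid X^n\}\to1\quad\text{in probability}.$$

*Moreover, $S_n\asymp n^{1-\alpha}$.*

Both priors exploit pairs of consecutive observations that would be remarkable coincidences in an independent sample. The posterior explains such a pair by two spikes in the density.

**Lemma 5.** *Let $t>0$ with $\gamma(t)>0$, let $1\le r<n/2$, and let $g\ge g_*>0$ be a probability density with respect to $P_0$. There are a set $H\subseteq\mathcal X^2$ with $Q_2(H)\ge\gamma(t)/2$ and a finitely supported prior $\mu$ on distributions of the form*

$$dP=\Big(1-\frac{2r}n\Big)g\,dP_0+\frac1n\sum_{l=1}^r\{dP_0(\cdot\mid B_l)+dP_0(\cdot\mid B_l')\}\tag{9}$$

*with the following property. Whenever $r$ disjoint pairs of coordinates of $X^n$ lie in $H$,*

$$\int\prod_{i=1}^n\frac{f_P(X_i)}{f_0(X_i)}\,d\mu(P)\ge g_*^n\Big\{\frac{rt}{2e^3n^2\gamma(t)}\Big\}^r.\tag{10}$$

*If $P_0$ is nonatomic, all $B_l$ and $B_l'$ can be taken to have probability at most $n^{-2}$.*

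*Proof.* We have $P_0^2(k>t)\le\gamma(t)/t$. Approximate $\{k>t\}$, in the measure $P_0^2+Q_2$, by a finite disjoint union $H$ of rectangles of positive $P_0^2$-measure. We can arrange that $Q_2(H)\ge\gamma(t)/2$ and $P_0^2(H)\le2\gamma(t)/t$. In the nonatomic case, subdivide the rectangles as required.

Define $\mu$ by drawing $B_l\times B_l'$, $l\le r$, independently from these rectangles, with probabilities proportional to their $P_0^2$-measures. For $(x,y)\in H$, the expectation of $1_{B_l}(x)1_{B_l'}(y)/\{P_0(B_l)P_0(B_l')\}$ is $1/P_0^2(H)$.

Expand the likelihood using (9). Keep the $r!$ terms in which the given pairs are matched to the $r$ rectangles and all other observations use the component $g$. Their total expectation is at least

$$r!\,n^{-2r}P_0^2(H)^{-r}(1-2r/n)^{n-2r}g_*^n.$$

Now use $r!\ge(r/e)^r$ and $(1-2r/n)^{n-2r}\ge e^{-2r}$. □

*Proof of Theorem 7.* By (4) and the Markov property, a count of events of the form $\{(X_{j-1},X_j)\in H_j\}$, with distinct $j$, has variance at most a constant times its mean.

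(i) Sufficiency is Theorem 1. Suppose that $I=\infty$, so that $\sum_n\gamma(e^n)=\infty$. Choose $F$ with $0<P_0(F)<1$, and put $g=\frac12+\frac12 1_F/P_0(F)$. Apply Lemma 5 with $r=1$, $t=e^n$ and $g_*=1/2$ to obtain $H_n$ and $\mu_n$. For some $n_0$ and $\delta>0$, every atom of every $\mu_n$ with $n\ge n_0$ satisfies $P(F)>P_0(F)+\delta$. Let

$$\pi=\tfrac12\delta_{P_0}+c\sum_{n\ge n_0}n^{-2}\mu_n,$$

where $c$ makes the total mass one.

Assumption 1 is clear, and the test based on the frequency of $F$ gives Assumption 2. The finitely many atoms of $\mu_n$ lie within total variation distance $2/n$ of $g\,dP_0$, so the support is totally bounded.

The events $\{(X_{n-1},X_n)\in H_n\}$ have probabilities with infinite sum. By the variance bound and Chebyshev's inequality, a.s. infinitely many of them occur. At those times (10) gives $L_n(\mathcal P)\ge c'(e/2)^nn^{-4}$ for a constant $c'>0$. Hence $\pi(\{P_0\}\mid X^n)\to0$ along those times, which proves the claim.

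(ii) For large $n$, apply Lemma 5 with $g=1$, $t=32e^5n$ and $r=\lfloor n\gamma(t)/8\rfloor\asymp n^{1-\alpha}$. Set

$$\pi_n=(1-e^{-r})\delta_{P_0}+e^{-r}\mu,$$

and use $\delta_{P_0}$ for the remaining $n$. Every atom $P$ of $\mu$ has $d(P_0,P)^2\le4r/n$. Therefore $T_n(A_\varepsilon^c)\le\pi_n(A_\varepsilon^c)\le e^{-n\varepsilon^2/4}$ for all $\varepsilon>0$, and Assumption 3 holds.

The union of the sets in (9) has $P$-probability at least $2r/n$ and $P_0$-probability at most $2r/n^2$. So $d(P_0,P)^2\ge r/n$ for large $n$.

The expected number of pairs $(X_{2i-1},X_{2i})$ in $H$ is at least $n\gamma(t)/5$. By the variance bound, with probability tending to one there are at least $r$ of them. Since $r\ge n\gamma(t)/16$, the right side of (10) is at least $e^{2r}$. The posterior odds of $\mu$ against $\delta_{P_0}$ are then at least $e^r$. This proves the first claim. Theorem 3 now gives the lower bound on $S_n$, and Theorem 5 gives the upper bound. □

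As an illustration, consider a random walk on the circle with step density $g\ge\eta>0$, so that $k(x,y)=g(y-x)$. Assumptions 1 and 2 guarantee almost sure consistency exactly when $\int g\log g<\infty$. The shuffled sample is contiguous to an independent one exactly when $\int g^2<\infty$. Between these thresholds, if $g(z)\asymp|z|^{-\beta}$ with $1/2<\beta<1$, the worst-case addition to the rate under Assumption 3 is of order $n^{-(1-\beta)/(2\beta)}$.

## 4. Discussion

For ergodic data with finite information rate, the conditions on the prior and the condition on the dependence can be checked separately. A prior already known to satisfy Assumptions 1 and 2 needs no further analysis.

Theorem 2 applies equally to non-Bayesian procedures that ignore the order of the data. For example, Devroye (1983) proved that a kernel estimate on $\mathbb R^p$, with a probability density as kernel and bandwidths satisfying $h_n\to0$ and $nh_n^p\to\infty$, has exponentially small probability of an $L_1$ error above any fixed level. It is therefore strongly $L_1$ consistent, with the same bandwidths, for every stationary ergodic sequence with a marginal density and $I<\infty$.

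There are limits to these results. Necessity of $I<\infty$ is proved only for the chains in Theorem 7. The prior constructed there satisfies the metric entropy condition, but we do not claim that it satisfies the stronger upper bracketing condition. Finally, even contiguity preserves only probabilities that tend to zero or one. Dependence changes asymptotic variances, so a posterior that contracts at the right rate may still give credible sets with the wrong coverage.

## APPENDIX

**Lemma 6.** *Under (4), inequality (8) holds for all nonnegative $P_0$-integrable $a$ and $b$, with $C$ depending only on $C_0$ and $\rho$.*

*Proof.* Since $z\wedge n\le2n\log(1+z/n)$, we have $\|a\wedge n\|^2\le2n\theta(a)$. For each $j$, split $b$ at the level $t_j=n\rho^{-|j|}$. The lower part satisfies

$$\|b1_{\{b\le t_j\}}\|^2\le\rho^{-|j|}\int b\,(b\wedge n)\,dP_0\le2n\rho^{-|j|}\theta(b).$$

By (4), it contributes at most $2C_0n\rho^{|j|/2}\{\theta(a)\theta(b)\}^{1/2}$ to the $j$th covariance, and these bounds are summable. The upper part contributes at most $n\int b1_{\{b>t_j\}}\,dP_0$. Since $\sum_j1_{\{b>t_j\}}\le C\log(1+b/n)$, those contributions sum to at most $Cn\theta(b)$. □

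**Lemma 7.** *Let $\pi$ be a fixed prior, and let $\delta_m\downarrow0$ with $m\delta_m^2\uparrow\infty$. Suppose that for each $m$ there is a set $\mathcal F_m$ with $\pi(\mathcal F_m^c)\le e^{-m\delta_m^2}$ that can be covered by at most $e^{m\delta_m^2}$ Hellinger balls of radius $\delta_m$. Then there are $M,c>0$ such that $T_n(A_\varepsilon^c)\le3e^{-cn\varepsilon^2}$ for all $\varepsilon\ge M\delta_n$.*

*Proof.* We use the tests of Le Cam and Birgé [Ghosal and van der Vaart (2017), Appendix D]. If $d(P_0,P_1)>\varepsilon$, there is a test of $P_0$ against $\{P:d(P,P_1)<\varepsilon/2\}$ whose two error probabilities are at most $e^{-c_0n\varepsilon^2}$, with $c_0>0$ universal.

Choose $M>4$ with $M^{-2}<c_0/2$. Let $m\ge n$ be the largest integer with $m\delta_m^2\le n\varepsilon^2/M^2$. By maximality and monotonicity, $m\delta_m^2\ge n\varepsilon^2/(2M^2)$. Cover $\mathcal F_m\cap A_\varepsilon^c$ by at most $e^{m\delta_m^2}$ balls of radius $2\delta_m<\varepsilon/2$ with centers in that set. The maximum of the corresponding tests gives

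$$T_n(A_\varepsilon^c)\le(e^{m\delta_m^2}+1)e^{-c_0n\varepsilon^2}+e^{-m\delta_m^2}\le3e^{-n\varepsilon^2/(2M^2)}.\qquad\square$$

## REFERENCES

Adams, T. M. and Nobel, A. B. (1998). On density estimation from ergodic processes. *Ann. Probab.* **26** 794–804.

Antoniano-Villalobos, I. and Walker, S. G. (2015). Bayesian consistency for Markov models. *Sankhyā A* **77** 106–125.

Bai, Z. and Hsing, T. (2005). The broken sample problem. *Probab. Theory Related Fields* **131** 528–552.

Barron, A. R. (1985). The strong ergodic theorem for densities: generalized Shannon–McMillan–Breiman theorem. *Ann. Probab.* **13** 1292–1303.

Barron, A., Schervish, M. J. and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. *Ann. Statist.* **27** 536–561.

Chae, M. and Walker, S. G. (2019). Bayesian consistency for a nonparametric stationary Markov model. *Bernoulli* **25** 877–901.

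Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd ed. Wiley, Hoboken.

Cuckler, B. and Kahn, J. (2009). Entropy bounds for perfect matchings and Hamiltonian cycles. *Combinatorica* **29** 327–335.

Devroye, L. (1983). The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. *Ann. Statist.* **11** 896–904.

Ghosal, S., Ghosh, J. K. and Ramamoorthi, R. V. (1999). Posterior consistency of Dirichlet mixtures in density estimation. *Ann. Statist.* **27** 143–158.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Ann. Statist.* **28** 500–531.

Ghosal, S. and van der Vaart, A. (2007). Convergence rates of posterior distributions for noniid observations. *Ann. Statist.* **35** 192–223.

Ghosal, S. and van der Vaart, A. (2017). *Fundamentals of Nonparametric Bayesian Inference*. Cambridge Univ. Press.

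Györfi, L. (1981). Strong consistent density estimate from ergodic sample. *J. Multivariate Anal.* **11** 81–84.

Hall, P. and Hart, J. D. (1990). Convergence rates in density estimation for data from infinite-order moving average processes. *Probab. Theory Related Fields* **87** 253–274.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. Preprint, arXiv:2408.09341.

Kleijn, B. J. K. (2021). Frequentist validity of Bayesian limits. *Ann. Statist.* **49** 182–202.

Neumann, M. H. (1998). Strong approximation of density estimators from weakly dependent observations by density estimators from independent observations. *Ann. Statist.* **26** 2014–2048.

Radhakrishnan, J. (1997). An entropy proof of Bregman's theorem. *J. Combin. Theory Ser. A* **77** 161–164.

Ryabko, D. (2006). Pattern recognition for conditionally independent data. *J. Mach. Learn. Res.* **7** 645–664.

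Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* **4** 10–26.

Shalizi, C. R. (2009). Dynamics of Bayesian updating with dependent data and misspecified models. *Electron. J. Stat.* **3** 1039–1074.

Walker, S. (2004). New approaches to Bayesian consistency. *Ann. Statist.* **32** 2028–2043.
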